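\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ta}{T_{\mathrm{alarm}}}

\title{Is One Inequality Enough for Stopping and Output Selection\\
in Self-Evolving LLM Systems?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A self-evolving large language model (LLM) system must decide when to stop
revising itself and which revision to keep. \citet{yin} make both decisions
with restarted betting processes. They prove a false-alarm guarantee by
optional stopping, and a change-point localization guarantee by a separate
argument with two tail estimates and a union bound. We show that the second
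argument can be dropped: every large localization error, early or late and
at any horizon, is a false alarm of a single auxiliary detector. Both
guarantees then follow from one classical inequality, proved here by a
telescoping sum. We add no assumption, and the localization bound comes out
slightly sharper.
\end{abstract}

\section{Introduction}

Many LLM agents improve by proposing edits to their own prompts or skills
and keeping those that score well on a validation set. Once the edits stop
helping, further rounds waste computation and invite overfitting.
\citet{yin} therefore open, in every round, a new bet against continued
improvement. They stop when some bet has earned enough, and they estimate
the end of improvement by the round in which the richest bet was opened.
Their theory consists of two propositions, one for each of these questions:

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\bfseries
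(i) Why is the rule slow to stop while improvement continues?\\[3pt]
(ii) Why was the richest bet opened near the change point?}}
\end{center}

We reduce the second question to the first. Imagine an observer who knows
the change point and reverses the direction of the bets there. The
observer's log wealth then drifts downward in every round, so a suitable
power of the wealth can be inflated geometrically without making the game
favorable. If a distant start nevertheless ties or beats the true one, the
observer has gone through a long stretch without net loss, and the
inflation has turned a small deposit into a balance of at least one. The
probability of this is at most the total amount deposited.

This view has three benefits. First, one lemma yields all the probability
and run-length bounds in both propositions. Second, one process handles
early errors, late errors and all horizons together. Third, the bound
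improves at no cost, because a single deposit covers every late start.

\section{Related work}

\textbf{Sequential change detection.}
The wealth processes of \citet{yin} come from betting martingales
\citep{wsr} and e-detectors \citep{shin}. Summing restarted products goes
back to \citet{shiryaev} and \citet{roberts}. Bounding the run length
through the drift of this sum is the argument of \citet{pollak}, and our
proof of Proposition~\ref{prop:stop} follows it. Summable starting weights
control the probability of any false alarm \citep[Remark~2.7]{shin}.
\citet{br} treat both error criteria with one weighted sum, and
\citet{ramdas} unifies them through clocked e-processes. Thus
Lemma~\ref{lem} below, which includes the inequality of \citet{ville}, is
not new.

\medskip\noindent
\textbf{Change-point localization.}
Comparing each candidate with the true change point produces a two-sided
random walk \citep{hinkley}, and our sign reversal is this standard step.
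The exponential tilt is that of \citet{chernoff}. After the change point
it is standard to apply a maximal inequality to an exponential martingale
(e.g., \citealp{reiss}). Before it, the comparisons extend backward in
time, and \citet{saha} use a second, backward e-process there. The present
assumptions condition only on the past and do not supply such a process;
\citet{yin} estimate each candidate separately. What we add is the use of
one weighted Shiryaev--Roberts process, run forward, for both sides. We
know of no earlier proof of their bound along these lines.

\section{Method}

\subsection{Problem Formulation}

We use the setting of \citet{yin}. Let $(\F_t)_{t\ge0}$ be a filtration.
In round $t\ge1$, the difference in correctness between the candidate and
the incumbent on validation item $i\in\{1,\dots,n\}$ is
$X_{t,i}\in\{-1,0,1\}$. These $n$ variables are $\F_t$-measurable and
conditionally independent given $\F_{t-1}$, and $Z_t$ is their average.
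For a fixed $\varepsilon>0$, the hypothesis of continued improvement from
round $s$ is
\[
H_0^{(s)}:\qquad \E[Z_t\mid\F_{t-1}]\ge\varepsilon\quad\text{for all }t\ge s.
\]
Given $\F_{t-1}$-measurable fractions $\lambda_{s,t}\in[0,\frac12]$, the
bet opened in round $s$ has wealth
\[
W_t^{(s)}=\prod_{u=s}^{t}\prod_{i=1}^{n}
\bigl[1+\lambda_{s,u}(\varepsilon-X_{u,i})\bigr],\qquad W_{s-1}^{(s)}=1.
\]
Every factor lies in $[\frac12,\frac{3+\varepsilon}{2}]$, so each
$W_t^{(s)}$ is positive and has a bounded logarithm. For
$\delta\in(0,1)$, the detector, alarm time and change-point estimate are
\[
M_t=\max_{1\le s\le t}W_t^{(s)},\qquad
\Ta=\inf\{t\ge1:M_t\ge1/\delta\},\qquad
\hat\nu_T\in\operatorname*{arg\,max}_{1\le s\le T}W_T^{(s)},
\]
with $M_0=0$ and ties broken arbitrarily.

\subsection{Proposed Argument}

Our one tool concerns the balance $R_t$ of an account that receives
deposits $w_t$ and is never staked on a favorable game.

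\begin{lemma}[Deposit inequality]\label{lem}
Let $(R_t)$ be nonnegative and adapted, with $R_0=0$. Suppose that for some
constants $w_t\ge0$,
\begin{equation}\label{eq:drift}
\E[R_t\mid\F_{t-1}]\le R_{t-1}+w_t\qquad(t\ge1).
\end{equation}
Then, for every stopping time $\tau$,
\[
\E[R_\tau\ind\{\tau<\infty\}]\le\sum_{t\ge1}w_t\Pr(\tau\ge t),
\qquad\text{and}\qquad
\Pr\Bigl(\sup_t R_t\ge1\Bigr)\le\sum_{t\ge1}w_t.
\]
\end{lemma}

A single deposit bounds one restart, unit deposits bound the run length,
and geometric deposits bound the localization error.

\subsection{Theoretical Analysis}

The next two statements contain Propositions 1 and 2 of \citet{yin} in
full. Appendix~\ref{app} proves them and the lemma.

\medskip\noindent
\textbf{Stopping validity.}
Here the betting fractions may depend on the past and on the start.

\begin{proposition}[Validity of the restarts and the alarm]\label{prop:stop}
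Under $H_0^{(s)}$, the process $(W_t^{(s)})_{t\ge s-1}$ is a nonnegative
supermartingale starting from one, and
$\Pr(\sup_{t\ge s}W_t^{(s)}\ge1/\delta)\le\delta$. Under $H_0^{(1)}$, every
stopping time $\tau$ satisfies $\E[M_\tau]\le\E[\tau]$, and
$\E[\Ta]\ge1/\delta$.
\end{proposition}

\noindent
\textbf{Change-point identification and localization.}
Now let all fractions equal one constant $\lambda\in(0,\frac12]$, and write
\[
V_{t,i}=\log\bigl(1+\lambda(\varepsilon-X_{t,i})\bigr),\qquad
Y_t=\frac1n\sum_{i=1}^nV_{t,i},\qquad
\mu_t=\E[Y_t\mid\F_{t-1}].
\]
For a fixed round $\nu\ge1$ and constants $\kappa,\sigma>0$, the
assumptions are:
\begin{itemize}
\item[(a)] $\mu_t<0$ for $t<\nu$, and $\mu_t>0$ for $t\ge\nu$;
\item[(b)] $\mu_t\le-\kappa$ for $t<\nu$, and $\mu_t\ge\kappa$ for $t\ge\nu$;
\item[(c)] given $\F_{t-1}$, the variables
$\xi_{t,i}=V_{t,i}-\E[V_{t,i}\mid\F_{t-1}]$ are independent and
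$\sigma^2$-sub-Gaussian, that is,
$\E[e^{x\xi_{t,i}}\mid\F_{t-1}]\le e^{x^2\sigma^2/2}$ for all real $x$.
\end{itemize}

\begin{proposition}[Identifying and locating the change]\label{prop:loc}
Under (a), for each $T\ge\nu$, the unique maximizer of $\E[\log W_T^{(s)}]$
over $1\le s\le T$ is $\nu$. Suppose that (b) and (c) also hold, and put
$\rho=e^{-n\kappa^2/(2\sigma^2)}$. Then, for every real $r>0$,
\begin{equation}\label{eq:tail}
\Pr\bigl(|\hat\nu_T-\nu|\ge r\text{ for some finite }T\ge\nu\bigr)
\le\frac{\rho^r}{1-\rho}+\rho^r.
\end{equation}
In particular, for each $\alpha\in(0,1)$ there is an event of probability
at least $1-\alpha$ on which
\begin{equation}\label{eq:radius}
|\hat\nu_T-\nu|<\frac{2\sigma^2}{n\kappa^2}
\log\left(\frac{2}{\alpha\bigl(1-e^{-n\kappa^2/(2\sigma^2)}\bigr)}\right)
\end{equation}
for all finite $T\ge\nu$, and hence for $T=\Ta$ whenever
$\nu\le\Ta<\infty$.
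\end{proposition}

\section{Comparison}

\textbf{Localization needs no machinery of its own.}
Table~\ref{tab} sets the two proofs side by side. The original is already
elementary, and the saving lies in the number of separate arguments. Of its
localization argument we keep the cancellation of common factors and the
one-round moment bound. A geometric series also remains, as the total
deposit. We never estimate the probability that a particular start wins.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{@{}lp{0.47\textwidth}l@{}}
\toprule
Conclusion & \citet{yin} & This paper\\
\midrule
One restart & AM--GM, then Ville's inequality
 & $1+x\le e^x$, then Lemma~\ref{lem}\\
Run length & Conditional optional stopping for each start, summed over
 starts as in \citet{shin} & Lemma~\ref{lem}\\
Identification & Separate computations for early and late starts
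 & Identity \eqref{eq:ratio}\\
Localization & Upper and lower tail bounds for sub-Gaussian martingales,
 a union bound over starts, integer rounding
 & Identity \eqref{eq:ratio}, Lemma~\ref{lem}\\
\bottomrule
\end{tabular}
\end{table}

\noindent
\textbf{Late errors obey a smaller bound.}
The original proof gives $2\rho^r/(1-\rho)$ in place of the right side of
\eqref{eq:tail}. Keeping only the deposit $w_\nu$ in
Appendix~\ref{app:loc} shows that the probability of ever having
$\hat\nu_T\ge\nu+r$ is at most $\rho^r$. So, with probability at least
$1-\alpha$, we have
$\hat\nu_T-\nu<\frac{2\sigma^2}{n\kappa^2}\log\frac1\alpha$ for all
$T\ge\nu$.

\section{Conclusion and Future Work}

The stopping and localization guarantees of \citet{yin} are instances of
the same false-alarm inequality. Like the original, our localization result
requires all restarts to share their betting fraction. When the fraction
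depends on the start, the factors in a wealth ratio no longer cancel, and
we leave open whether a suitable account exists in that case.

\appendix
\section{Proofs}\label{app}

\subsection{The Deposit Inequality}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $q_t=\E[R_t\ind\{\tau>t\}]$, so that $q_0=0$ and $q_t\ge0$. Integrating
\eqref{eq:drift} over $\{\tau\ge t\}\in\F_{t-1}$ gives
\[
\E[R_t\ind\{\tau=t\}]+q_t\le q_{t-1}+w_t\Pr(\tau\ge t).
\]
The $q_t$ are therefore finite, and summing over $t$ telescopes to the first
claim. For the second, let $\tau$ be the first time that $R_t\ge h$, where
$0<h<1$. Then $h\Pr(\sup_tR_t\ge1)\le h\Pr(\tau<\infty)\le\sum_tw_t$. Let
$h\uparrow1$.
\end{proof}

\subsection{Stopping Validity}

\begin{proof}[Proof of Proposition~\ref{prop:stop}]
Under $H_0^{(s)}$, for $t\ge s$, conditional independence and $1+x\le e^x$
give
\[
\E\biggl[\frac{W_t^{(s)}}{W_{t-1}^{(s)}}\biggm|\F_{t-1}\biggr]
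=\prod_{i=1}^n\bigl[1+\lambda_{s,t}(\varepsilon-\E[X_{t,i}\mid\F_{t-1}])\bigr]
\le e^{n\lambda_{s,t}(\varepsilon-\E[Z_t\mid\F_{t-1}])}\le1.
\]
This is the supermartingale property. The crossing bound is
Lemma~\ref{lem} with $R_t=\delta W_t^{(s)}$ for $t\ge s$, $R_t=0$ for
$t<s$, and $w_t=\delta\ind\{t=s\}$.

Under $H_0^{(1)}$ all restarts are supermartingales. Since
$W_{t-1}^{(t)}=1$, the sum $R_t=\sum_{s=1}^tW_t^{(s)}\ge M_t$ satisfies
\eqref{eq:drift} with $w_t=1$. Both remaining claims are trivial for a
stopping time of infinite mean. If $\E[\tau]<\infty$, the lemma gives
$\E[M_\tau]\le\sum_{t\ge1}\Pr(\tau\ge t)=\E[\tau]$, and for $\tau=\Ta$ the
left side is at least $1/\delta$.
\end{proof}

\subsection{Change-Point Identification and Localization}\label{app:loc}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
Put $G_t=nY_t$ for $t<\nu$ and $G_t=-nY_t$ for $t\ge\nu$. For any start $s$
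and any $T\ge\max(s,\nu)$, cancelling common factors gives
\begin{equation}\label{eq:ratio}
\log\frac{W_T^{(s)}}{W_T^{(\nu)}}=\sum_{t=j}^{k-1}G_t,
\qquad j=\min(s,\nu),\quad k=\max(s,\nu).
\end{equation}
Under (a) every $G_t$ has negative mean, which proves identification.

Let $\gamma=\kappa/\sigma^2$. By (b) and (c),
$\E[e^{\gamma G_t}\mid\F_{t-1}]\le e^{-n\gamma\kappa+n\gamma^2\sigma^2/2}=\rho$.
Hence \eqref{eq:drift} holds for the account
\[
R_0=0,\qquad R_t=(R_{t-1}+w_t)\,\frac{e^{\gamma G_t}}{\rho},\qquad
w_t=\begin{cases}
\rho^{\nu-t},&t\le\nu-r,\\
\rho^{r},&t=\nu,\\
0,&\text{otherwise.}
\end{cases}
\]
Suppose that $s=\hat\nu_T$ satisfies $|s-\nu|=k-j\ge r$ for some $T\ge\nu$.
Then $w_j\ge\rho^{k-j}$, and the sum in \eqref{eq:ratio} is nonnegative
because $s$ is a maximizer. Counting only the deposit made in round $j$,
\[
R_{k-1}\ge\frac{w_j}{\rho^{k-j}}
\exp\Bigl(\gamma\sum_{t=j}^{k-1}G_t\Bigr)\ge1.
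\]
By Lemma~\ref{lem}, the probability that $R$ ever reaches one is at most
$\sum_tw_t\le\rho^r/(1-\rho)+\rho^r$. This proves \eqref{eq:tail}. That
bound is at most $2\rho^r/(1-\rho)$, which equals $\alpha$ when $r$ is the
right side of \eqref{eq:radius}.
\end{proof}

\end{document}
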